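# Learning Functions of Halfspaces without Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Klivans, O'Donnell and Servedio that any function of $k$ halfspaces can be learned to accuracy $\epsilon$ under the uniform distribution on the Boolean hypercube in time $n^{O(k^2/\epsilon^2)}$. The known proofs bound the noise sensitivity of a halfspace by randomly partitioning its variables, and then convert noise sensitivity into Fourier concentration. Our proof needs neither step. We replace $\mathrm{sgn}$ by $\tanh$, and use the subtraction formula for $\tanh$ to show that the error of this replacement times its total influence is at most $2$, whatever the weights. The same inequality also gives a short proof of the bias-dependent noise sensitivity bound of Klivans *et al.*

## 1 Introduction

A *halfspace* is a Boolean function $h(x)=\mathrm{sgn}(\sum_{i=1}^n w_ix_i-\theta)$ on $\{+1,-1\}^n$, where the weights $w_i$ and the threshold $\theta$ are arbitrary reals. A *function of $k$ halfspaces* is a function $g(h_1,\dots,h_k)$, where each $h_j$ is a halfspace and $g:\{+1,-1\}^k\to\{+1,-1\}$ is arbitrary.

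One halfspace can be learned from random examples by linear programming, but two are already much harder. Klivans, O'Donnell and Servedio [7] showed that under the uniform distribution every function of $k$ halfspaces is close to a polynomial whose degree does not depend on $n$. It can therefore be learned by the low-degree algorithm of Linial, Mansour and Nisan [8]. This paper gives a more direct reason for the existence of that polynomial.

### 1.1 Previous Work

The proof in [7] goes through the *noise sensitivity* $\mathrm{NS}_\epsilon(h)$, the probability that $h$ changes value when each bit of a uniform input is flipped independently with probability $\epsilon$. For halfspaces, Benjamini, Kalai and Schramm [1] proved $\mathrm{NS}_\epsilon(h)=O(\epsilon^{1/4})$, and Peres [10] obtained the optimal $O(\sqrt\epsilon)$. Klivans *et al.* refined Peres's argument to account for the bias of $h$, by adding a linear program and estimates for conditioned binomial variables.

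The simplest earlier proof of the learning theorem that we know omits this refinement. It uses Peres's argument in the form given by Diakonikolas *et al.* [3, Section 7] and in O'Donnell's book [9, Section 5.5]. Before the low-degree algorithm is applied, it takes five steps:

1. A halfspace on $m$ bits is monotone or antimonotone in each bit, so its total influence is at most $\sqrt m$.
2. Give the $n$ variables random signs, partition them at random into $m$ blocks, and identify the variables in each block. This yields a halfspace on $m$ bits. A random edge of its cube is distributed as a pair of $n$-bit inputs at noise rate $1/m$, so $\mathrm{NS}_{1/m}(h)\le 1/\sqrt m$.
3. A union bound passes to $k$ halfspaces.
4. Noise sensitivity is expressed in terms of Fourier coefficients.
5. That expression is compared with the Fourier weight above degree $m$.

For intersections of $k$ halfspaces, Kane [5] has improved the exponent in the running time to $O(\log(k)/\epsilon^2)$.

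The closest antecedent of our argument that we know is a lemma of Keller and Klein [6, Lemma 5.2]. They average a halfspace over an interval of thresholds, and bound the averaged influence of a variable from below by its normalized weight times the probability of a slab. They use this for lower bounds on degree-one Fourier weight. We use an estimate of the same kind for an upper bound on total influence. Replacing a threshold by a sigmoid is itself a familiar device in learning theory; see e.g. [11].

### 1.2 Our Results

We give a self-contained proof of the main theorem of [7].

**Theorem 1** ([7, Theorem 1]) *For all $n\ge2$, $k\ge1$ and $0<\epsilon<1/2$, the class of functions of $k$ halfspaces on $\{+1,-1\}^n$ can be learned to accuracy $\epsilon$ from uniform random examples in time $n^{O(k^2/\epsilon^2)}$.*

The statement in [7] also assumes $\epsilon<1/k^2$, which is not needed. The distribution-free and query results of [7] are independent of Theorem 1, and we do not treat them.

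We derive Theorem 1 from an explicit approximator with small total influence $\mathbf I$ (defined in Section 2.2).

**Theorem 2** *Let $f$ be a function of $k$ halfspaces and let $0<\delta<1$. There is a function $F:\{+1,-1\}^n\to[-1,1]$ with*
$$\mathbf E[(f-F)^2]\le k\delta\qquad\text{and}\qquad \mathbf I(F)\le 2k/\delta .$$

Although Theorem 1 no longer depends on it, the main technical result of [7] also follows from our method. It appears there as Theorem 18, with $20.5$ in place of $17$.

**Theorem 3** *Let $h$ be a nonconstant halfspace whose less likely value has probability $p$. Then for $0<\epsilon\le1$,*
$$\mathrm{NS}_\epsilon(h)\le\min\{2p,\ 17\,p\sqrt{\epsilon\ln(1/p)}\}.$$

### 1.3 Our Approach

For a halfspace $h$, the influence of $x_i$ equals $|\hat h(i)|$. Parseval's identity controls only the squares of these numbers, so summing them costs the square root of the dimension. This is step 1 above, and the purpose of step 2 is to make the dimension small.

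We show that if $\mathrm{sgn}$ is softened to $\tanh$ with average error $\delta$, then the influence of $x_i$ is at most $2/\delta$ times the *square* of the corresponding Fourier coefficient. Parseval's identity now bounds the total influence with no dependence on the dimension.

This calculation is about as long as step 1 alone, and it makes step 2 unnecessary: there is no random partition, auxiliary cube or noise process. Steps 4 and 5 reduce to Markov's inequality. The price is a slightly larger absolute constant, and a two-case argument in place of the union bound. The learning algorithm is unchanged.

## 2 Preliminaries

### 2.1 Definitions and learning model

Expectations are over uniform $x\in\{+1,-1\}^n$, and $x^{\oplus i}$ denotes $x$ with its $i$th bit flipped. We set $\mathrm{sgn}(0)=+1$. Decreasing $\theta$ slightly does not change a halfspace, so every halfspace is $\mathrm{sgn}(\ell)$ for an affine function $\ell$ with no zeros on the cube.

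A learner receives independent examples $(x,f(x))$ with $x$ uniform. It *learns $f$ to accuracy $\epsilon$* if, with probability at least $1-\beta$, it outputs a hypothesis that differs from $f$ on at most an $\epsilon$ fraction of the cube. Time bounds cover both finding and evaluating the hypothesis. As in [7], we suppress their logarithmic dependence on $1/\beta$.

### 2.2 Fourier Analysis and Uniform Distribution Learning

The material in this subsection is standard [9]. The functions $\chi_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[n]$ form an orthonormal basis. So every real function $u$ on the cube equals $\sum_S\hat u(S)\chi_S$ with $\hat u(S)=\mathbf E[u\chi_S]$, and Parseval's identity $\mathbf E[u^2]=\sum_S\hat u(S)^2$ holds. We write $\hat u(i)$ for $\hat u(\{i\})$. Let
$$\partial_iu(x)=\frac{u(x)-u(x^{\oplus i})}{2}=\sum_{S\ni i}\hat u(S)\chi_S(x).$$
In particular $\hat u(i)=\mathbf E[x_i\,\partial_iu]$. The *influence* of $x_i$ on $u$ is $\mathbf E[(\partial_iu)^2]$, and the *total influence* is
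$$\mathbf I(u)=\sum_{i=1}^n\mathbf E[(\partial_iu)^2]=\sum_S|S|\,\hat u(S)^2. \tag{1}$$

For completeness we include the analysis of the low-degree algorithm.

**Fact 4** ([8]) *Let $d\ge1$ be an integer. The Boolean functions $f$ with $\sum_{|S|>d}\hat f(S)^2\le\epsilon/2$ can be learned to accuracy $\epsilon$ in time $\mathrm{poly}((n+1)^d,1/\epsilon)$.*

**Proof:** There are $N\le(n+1)^d$ sets $S$ with $|S|\le d$. For each of them, let $c_S$ be the average of $f\chi_S$ over $\lceil(4N/\epsilon)\ln(2N/\beta)\rceil$ examples. Output $\mathrm{sgn}(P)$, where $P=\sum_{|S|\le d}c_S\chi_S$.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all the estimates satisfy $(c_S-\hat f(S))^2\le\epsilon/(2N)$. In that case
$$\Pr[\mathrm{sgn}(P)\ne f]\le\mathbf E[(f-P)^2]=\sum_{|S|\le d}(c_S-\hat f(S))^2+\sum_{|S|>d}\hat f(S)^2\le\epsilon.\qquad\blacksquare$$

## 3 Learning Functions of Halfspaces under the Uniform Distribution

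### 3.1 From Total Influence to Fourier Concentration

A function of small total influence has little Fourier weight at high degrees, by Markov's inequality. The same is then true of any function close to it.

**Proposition 5** *For all real functions $f,F$ on the cube and all $d>0$,*
$$\sum_{|S|>d}\hat f(S)^2\le 2\,\mathbf E[(f-F)^2]+\frac{2\,\mathbf I(F)}{d}.$$

**Proof:** Sum the inequality $\hat f(S)^2\le2(\hat f(S)-\hat F(S))^2+2\hat F(S)^2$ over $|S|>d$. Bound the first sum on the right by Parseval's identity and the second by (1). ∎

### 3.2 Smoothing Halfspaces and Functions of Halfspaces

#### 3.2.1 Smoothing a Halfspace

The following inequality is our main tool. We draw its consequences first and prove it in Section 3.3.

**Theorem 6** *Let $\varphi(x)=\tanh(\sum_iw_ix_i-\theta)$, with arbitrary real $w_i$ and $\theta$. Then*
$$\mathbf E[1-|\varphi|]\cdot\mathbf I(\varphi)\ \le\ 2\sum_{i=1}^n\hat\varphi(i)^2\ \le\ 2 .$$

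Rescaling the weights and threshold leaves a halfspace unchanged, so we can choose the first factor as we like.

**Corollary 7** *For every halfspace $h$ and every $0<\delta<1$, there is a function $\varphi:\{+1,-1\}^n\to[-1,1]$ with $h\varphi>0$ everywhere and*
$$\mathbf E[1-|\varphi|]=\delta,\qquad \mathbf I(\varphi)\le\frac2\delta\sum_i\hat\varphi(i)^2\le\frac2\delta .$$

**Proof:** Write $h=\mathrm{sgn}(\ell)$, where $\ell$ has no zeros on the cube. The quantity $\mathbf E[1-|\tanh(t\ell)|]$ is continuous in $t$, equals $1$ at $t=0$, and tends to $0$ as $t\to\infty$. So it equals $\delta$ for some $t>0$. Apply Theorem 6 to $\varphi=\tanh(t\ell)$. ∎

#### 3.2.2 Smoothing a Function of $k$ Halfspaces

**Proof of Theorem 2:** Let $f=g(h_1,\dots,h_k)$, and let $\varphi_j$ be the function that Corollary 7 gives for $h_j$ and $\delta$. Define
$$F=f\cdot\min_j|\varphi_j| .$$
Then $(f-F)^2=\max_j(1-|\varphi_j|)^2\le\sum_j(1-|\varphi_j|)$, so $\mathbf E[(f-F)^2]\le k\delta$.

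We claim that for all $x,y$,
$$|F(x)-F(y)|\le\max_j|\varphi_j(x)-\varphi_j(y)|. \tag{2}$$
If $f(x)=f(y)$, this holds because a minimum changes by no more than the largest change in its arguments. If $f(x)\ne f(y)$, then some $\varphi_j$ has opposite signs at $x$ and $y$, and for this $j$,
$$|F(x)-F(y)|\le|\varphi_j(x)|+|\varphi_j(y)|=|\varphi_j(x)-\varphi_j(y)|.$$
Taking $y=x^{\oplus i}$ in (2) gives $(\partial_iF)^2\le\sum_j(\partial_i\varphi_j)^2$. Hence $\mathbf I(F)\le\sum_j\mathbf I(\varphi_j)\le2k/\delta$. ∎

**Proof of Theorem 1:** For $d>1$, Proposition 5 and Theorem 2 with $\delta=1/\sqrt d$ give
$$\sum_{|S|>d}\hat f(S)^2\le2k\delta+\frac{4k}{\delta d}=\frac{6k}{\sqrt d}.$$
Take $d=\lceil144k^2/\epsilon^2\rceil$ and apply Fact 4. ∎

### 3.3 A Proof of Theorem 6

Fix $i$. Flipping $x_i$ subtracts $2w_ix_i$ from the argument of $\tanh$. The subtraction formula
$$\tanh a-\tanh b=\tanh(a-b)\,(1-\tanh a\tanh b)$$
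therefore gives
$$\partial_i\varphi(x)=c\,x_i\,q(x),\qquad\text{where}\quad c=\tanh(2w_i),\quad q(x)=\frac{1-\varphi(x)\varphi(x^{\oplus i})}{2}.$$
In particular $\hat\varphi(i)=\mathbf E[x_i\,\partial_i\varphi]=c\,\mathbf E[q]$.

Since $|\varphi|\le1$, we have $1-|\varphi|\le2q$ and $0\le q\le1$ at every point. Hence
$$\mathbf E[1-|\varphi|]\cdot\mathbf E[(\partial_i\varphi)^2]\ \le\ 2\,\mathbf E[q]\cdot c^2\,\mathbf E[q^2]\ \le\ 2c^2\,\mathbf E[q]^2\ =\ 2\hat\varphi(i)^2 .$$
Sum over $i$, and note that $\sum_i\hat\varphi(i)^2\le\mathbf E[\varphi^2]\le1$. ∎

This completes the proof of Theorem 1.

### 3.4 Extension: Noise Sensitivity of a Biased Halfspace

The bound $\sum_i\hat\varphi(i)^2\le1$ is wasteful when $h$ is biased. To obtain Theorem 3 we replace it by the well-known level-1 inequality [2, 4, 12], whose short proof we recall.

**Fact 8** *If $u:\{+1,-1\}^n\to[0,1]$ has mean $\mu>0$, then $\sum_i\hat u(i)^2\le2\mu^2\ln(1/\mu)$.*

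**Proof:** Let $b_i=\hat u(i)/\mu$. Under the probability density $u/\mu$, the mean of $b\cdot x$ is $\|b\|_2^2$. By Jensen's inequality,
$$e^{\|b\|_2^2}\le\mathbf E\Big[\frac u\mu\,e^{b\cdot x}\Big]\le\frac1\mu\prod_i\cosh b_i\le\frac1\mu\,e^{\|b\|_2^2/2}.$$
Thus $\|b\|_2^2\le2\ln(1/\mu)$. ∎

**Proof of Theorem 3:** Negating $h$ if necessary, assume $\Pr[h=+1]=p$. Let $y$ be the noisy copy of $x$. Both points are uniform, and $h(x)\ne h(y)$ forces one of the two values to be $+1$. So $\mathrm{NS}_\epsilon(h)\le2p$.

Put $s=p\sqrt{\epsilon\ln(1/p)}$ and $\delta=8s$. If $\delta>p$, then $2p<16s$ and we are done. So assume $\delta\le p$, which implies $\epsilon\le1/(64\ln2)<1/2$.

Take $\varphi$ from Corollary 7. Since $|h-\varphi|=1-|\varphi|\le1$, we have $\mathbf E[(h-\varphi)^2]\le\mathbf E|h-\varphi|=\delta$. The mean $\mu$ of $u=(1+\varphi)/2$ therefore satisfies $|\mu-p|\le\delta/2\le p/2$. By Fact 8,
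$$\sum_i\hat\varphi(i)^2\le8\mu^2\ln(1/\mu)\le18p^2\ln(1/p).$$
For $\mu\ge p$, the last step uses $\mu\le3p/2$. For $\mu<p$, it uses that $t^2\ln(1/t)$ increases on $(0,1/2]$. Corollary 7 now gives $\epsilon\,\mathbf I(\varphi)\le36s^2/\delta$.

Since $\mathbf E[\chi_S(y)\mid x]=(1-2\epsilon)^{|S|}\chi_S(x)$, we have the usual formula
$$\mathrm{NS}_\epsilon(h)=\frac{1-\mathbf E[h(x)h(y)]}2=\sum_S\frac{1-(1-2\epsilon)^{|S|}}2\,\hat h(S)^2 .$$
The coefficient of $\hat h(S)^2$ lies between $0$ and $\min\{1/2,\epsilon|S|\}$. Splitting $\hat h(S)^2$ as in Proposition 5, we conclude that
$$\mathrm{NS}_\epsilon(h)\le\mathbf E[(h-\varphi)^2]+2\epsilon\,\mathbf I(\varphi)\le\delta+\frac{72s^2}{\delta}=17s.\qquad\blacksquare$$

Since $p\sqrt{\ln(1/p)}$ is bounded, this also reproves Peres's $O(\sqrt\epsilon)$ bound without a random partition.

## References

[1] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Inst. Hautes Études Sci. Publ. Math.*, 90:5–43, 1999.

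[2] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

[3] I. Diakonikolas, P. Raghavendra, R. Servedio, and L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011, 2009.

[4] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1):173–176, 2014.

[5] D. Kane. The average sensitivity of an intersection of half spaces. arXiv:1309.2987, 2013.

[6] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019. arXiv:1710.07429.

[7] A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68:808–840, 2004.

[8] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

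[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[11] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6):1623–1646, 2011.

[12] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.
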